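# A Short Proof of the Error Bound for Greedy Value Iteration in Active Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

In *dynamic sensor selection*, an agent can use only $K$ of its $N$ sensors at each time step. *Greedy point-based value iteration* (greedy PBVI) plans for this task by adding sensors one at a time within each Bellman backup. The main theorem of Satsangi, Whiteson, Oliehoek and Spaan states that, given submodular action-value functions, the greedy backups retain at least a $(1-e^{-1})^{2t}$ fraction of the optimal $t$-step value.

In this article, we prove that theorem by one induction of two steps, with no lemmas and no cited approximation guarantee. The proof needs submodularity only for the greedy policy and gives the better factor $2^{-t}$. Independently of this proof, we determine the exact worst-case factor and settle the theorem's companion statement for entropy rewards.

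## 1 Introduction

A surveillance system with limited bandwidth must repeatedly decide which cameras to use. This problem can be modeled as a *partially observable Markov decision process* (POMDP), but an exact backup then compares $\binom NK$ sets of cameras. Greedy PBVI (Satsangi et al., 2015, 2020) compares at most $NK$. Since it approximates every backup, its analysis must track how the losses accumulate.

The existing analysis passes through an intermediate object, the greedy backup of the *optimal* value function. A lemma compares it with the greedy value, a corollary compares it with the optimal value, and an induction combines the two. Both comparisons invoke the $1-e^{-1}$ theorem of Nemhauser et al. (1978), so that factor is paid twice per time step.

In this article, we remove both the intermediate object and the cited theorem. First, we compare the two value functions at the optimal action, where the backup is simply an expectation. Only one greedy loss per time step remains. Second, since $(1-e^{-1})^2<\frac12$, we can afford to let this loss be a factor of two, which follows from a telescoping sum.

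Section 4.1 contains the entire proof. The remaining subsections give further results on which it does not depend.

## 2 Related Work

The closest work is Satsangi et al. (2015) and its journal version. We use the statement numbers of the corrected text (Satsangi et al., 2020). We know of no other proof of its multi-step bound.

The one-step arguments below are classical, and we give them in full. Charging each optimal element to one greedy round is the idea behind the factor $\frac12$ of Fisher et al. (1978). The recursion in the proof of Theorem 2 is due to Nemhauser et al. (1978), and Theorem 3 builds on the standard worst case for greedy coverage. Our contribution is the way these arguments are placed inside the Bellman recursion, and its consequences.

Other work studies greedy methods in different sequential models. Zhang et al. (2025) apply the one-step guarantee to greedy Bellman updates for networked bandits. Chan and Farias (2009) prove by induction that a myopic policy is within a factor of two for stochastic depletion problems. Chen et al. (2026) obtain a factor of two by greedily adding the policies of agents with independent dynamics. These last two bounds do not depend on the horizon, which Theorem 3 shows is impossible in the present setting.

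## 3 Background

### 3.1 Active Perception POMDPs

Let $S$ be a finite set of states and $A^+=\{1,\dots,N\}$ the set of sensors. An action is a set $\mathfrak a\subseteq A^+$ with $|\mathfrak a|\le K\le N$. In an *active perception POMDP*, the state transitions do not depend on the action. In belief $b$, the agent receives reward $\rho(b)$, selects $\mathfrak a$, obtains one of finitely many observations $z$, and updates its belief to $b^{\mathfrak a,z}$.

A policy $\pi$ maps beliefs and numbers of remaining steps to actions. For a discount factor $\gamma\in(0,1]$, let $V_0^\pi=\rho$ and

$$
Q^\pi_t(b,\mathfrak a)=\rho(b)+\gamma\sum_z\Pr(z\mid b,\mathfrak a)\,V^\pi_{t-1}(b^{\mathfrak a,z}),\qquad V^\pi_t(b)=Q^\pi_t(b,\pi_t(b)).\tag{1}
$$

The function $Q^\pi_t(b,\cdot)$ is defined on all subsets of $A^+$. The optimal policy, marked $*$, selects an action that maximizes $Q^*_t(b,\cdot)$.

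### 3.2 Greedy PBVI

For a set function $f$, write $\Delta(e\mid Y)=f(Y\cup\{e\})-f(Y)$. The function is *monotone and submodular* if

$$
0\le\Delta(e\mid Y')\le\Delta(e\mid Y)\qquad\text{for all $e$ and all $Y\subseteq Y'$}.\tag{2}
$$

*Greedy maximization* starts from $Y_0=\emptyset$, obtains $Y_i$ by adding a new sensor of largest gain to $Y_{i-1}$, and returns $\mathfrak a^G=Y_K$. A sensor already chosen has gain zero, so for monotone $f$,

$$
\Delta(e\mid Y_{i-1})\le f(Y_i)-f(Y_{i-1})\qquad\text{for every sensor $e$}.\tag{3}
$$

The greedy policy $G$ applies this procedure to $f=Q^G_t(b,\cdot)$, so $V^G_t(b)=f(\mathfrak a^G)$. As in the original analysis, $V^G_t$ is computed at all beliefs, without sampling. The result to be proved is the following.

**Theorem A** (Satsangi et al., 2020, Theorem 4). *Suppose that the action-value functions of all policies are non-negative, monotone and submodular in $\mathfrak a$. Then $V^G_t(b)\ge(1-e^{-1})^{2t}V^*_t(b)$ for all $t$ and $b$.*

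Non-negativity here includes $\rho\ge0$, because $\rho$ is the action-value function at the shortest horizon. The original proof also uses this, in its Lemma 1. Theorem 2 below covers the weaker reading in which $\rho$ itself may be negative.

## 4 Analysis of Greedy PBVI

### 4.1 Bounds given submodular value functions

**Theorem 1.** *If $\rho\ge0$ and $Q^G_t(b,\cdot)$ is monotone and submodular for all $t$ and $b$, then for all $t$ and $b$,*

$$
V^G_t(b)\ \ge\ 2^{-t}\,V^*_t(b)\ \ge\ (1-e^{-1})^{2t}\,V^*_t(b).
$$

*Proof.* All values are non-negative and $(1-e^{-1})^2<\frac49<\frac12$, which gives the second inequality. We prove the first by induction on $t$. For $t=0$, both value functions equal $\rho$. For $t\ge1$, fix $b$ and put $f=Q^G_t(b,\cdot)$. Let $\mathfrak a^*=\{o_1,\dots,o_m\}$, with $m\le K$, be an optimal action.

*Step 1.* Substitute $V^*_{t-1}\le2^{t-1}V^G_{t-1}$ and $\rho\le2^{t-1}\rho$ into (1):

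$$
V^*_t(b)=Q^*_t(b,\mathfrak a^*)\le2^{t-1}f(\mathfrak a^*).
$$

*Step 2.* Add $o_1,\dots,o_m$ to $\mathfrak a^G$ one at a time. The set that $o_i$ joins contains $Y_{i-1}$, so by (2) and (3) its gain is at most $f(Y_i)-f(Y_{i-1})$. These bounds telescope:

$$
f(\mathfrak a^*)\le f(\mathfrak a^G\cup\mathfrak a^*)\le f(\mathfrak a^G)+f(Y_m)-f(\emptyset)\le2f(\mathfrak a^G).
$$

Hence $V^*_t(b)\le2^tf(\mathfrak a^G)=2^tV^G_t(b)$. ∎

Since $G$ is one of the policies covered by the hypothesis of Theorem A, that theorem follows. The proof assumes nothing about $Q^*$. It is unchanged if the reward or the transitions depend on the action, or if the recursion starts from $V_0=0$.

### 4.2 Sharp bounds

The classical recursion can replace Step 2 when the best constant is wanted. Let

$$
c_K=1-(1-1/K)^K>1-e^{-1}.
$$

Given a policy $\pi$, let $\hat\pi$ be the randomized policy that, independently at each step, follows $\pi$ with probability $c_K$ and otherwise selects no sensors.

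**Theorem 2.** *Let $\rho$ have arbitrary sign, and let $Q^G_t(b,\cdot)$ be monotone and submodular for all $t$ and $b$. Then $V^G_t\ge V^{\hat\pi}_t$ for every policy $\pi$. If all policies have non-negative $t$-step value at $b$, then $V^G_t(b)\ge c_K^{\,t}\,V^*_t(b)$.*

*Proof.* See Appendix.

Thus greedy planning does at least as well as any policy does on a sensor network that fails with probability $1/e$ at each step. The next theorem shows that the resulting factor cannot be improved.

**Theorem 3.** *Let $K\ge2$ and $t\ge1$, and let greedy maximization break ties by smallest index. There is an active perception POMDP with a piecewise-linear and convex reward that satisfies the hypothesis of Theorem A and has a belief $b_0$ with $V^G_t(b_0)=c_K^{\,t}\,V^*_t(b_0)>0$.*

*Proof.* See Appendix.

### 4.3 Bounds given belief entropy

Theorem 6 of Satsangi et al. (2020) asserts the bound of Theorem A for the reward $\rho(b)=\log|S|-H(b)$, where $H$ is entropy. (The constant is printed there as $\log(1/|S|)$. Its stated purpose is to make $\rho$ non-negative, which requires $\log|S|$.) That theorem has two hypotheses:

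1. the sensor readings up to any step are conditionally independent given the state at that step;
2. $V^\pi_t$ is convex for all $\pi$ and $t$.

This statement also has a short direct proof, because the second hypothesis forces the sensors to be uninformative.

**Theorem 4.** *In an active perception POMDP with $\rho(b)=\log|S|-H(b)$, suppose $V^\pi_1$ is convex for every $\pi$. Then all policies generate the same sequence of beliefs. In particular, $V^G_t=V^*_t\ge0$.*

*Proof.* See Appendix.

The equality $V^G_t=V^*_t$ then holds for any other belief-based reward in the same POMDP. This includes the tangent approximations in Theorem 7 of Satsangi et al. (2020), which has the same two hypotheses.

One might hope for a non-degenerate version that assumes convexity only for the greedy policy, since the original argument uses no more than that. This version is false.

**Theorem 5.** *There is an active perception POMDP with horizon $2$, $K=2$ and $\rho(b)=\log|S|-H(b)$ whose readings satisfy hypothesis 1, and in which $V^G_0$, $V^G_1$ and $V^G_2$ are convex, but $V^G_2(b_0)<(1-e^{-1})^4V^*_2(b_0)$ at the uniform belief $b_0$.*

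*Proof.* See Appendix.

In this example $Q^G_2$ is not submodular. Thus conditional independence of the readings does not give the submodularity asserted in Theorem 5 of Satsangi et al. (2020) once later sensors are chosen adaptively. This does not affect Theorem A, in which submodularity is a hypothesis.

### 4.4 General active perception POMDPs

Satsangi et al. (2020) also describe a variant for a mobile robot, whose guarantee they leave open. An action consists of at most $K$ sensors and at most one move. Greedy maximization runs for $K+1$ rounds, each adding the best element that keeps the action feasible.

**Corollary 1.** *In this variant, if $\rho\ge0$ and every $Q^G_t(b,\cdot)$ is monotone and submodular on all sets of sensors and moves, then $V^G_t\ge2^{-t}V^*_t$.*

*Proof.* Assign each element of $\mathfrak a^*$ to a distinct round in which the greedy choice was of the same kind, sensor or move. In its round, the element was either available or already chosen, so (3) holds for it. The gains of these rounds sum to at most $f(\mathfrak a^G)-f(\emptyset)$, and both steps of the proof of Theorem 1 apply. ∎

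## 5 Discussion & Conclusions

The error bound for greedy PBVI follows from evaluating the greedy action-value function at the optimal action and charging each optimal sensor to one greedy round. This argument weakens the hypothesis, improves the factor, and extends to mobile robots.

The exact worst-case factor is $c_K^{\,t}$, so avoiding an exponential loss requires assumptions beyond submodularity. For entropy rewards, it remains open to find natural conditions on informative sensors under which the closed-loop function $Q^G_t$ is submodular.

## 6 Appendix

### 6.1 Results from subsection 4.2

**Proof of Theorem 2.** Put $f=Q^G_t(b,\cdot)$ and let $\mathfrak a$ be any action. Adding its at most $K$ sensors to $Y_{i-1}$ and using (2) and (3) gives

$$
f(\mathfrak a)\le f(\mathfrak a\cup Y_{i-1})\le f(Y_{i-1})+K\big(f(Y_i)-f(Y_{i-1})\big).
$$

Equivalently, $f(\mathfrak a)-f(Y_i)\le(1-1/K)\big(f(\mathfrak a)-f(Y_{i-1})\big)$. After $K$ rounds,

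$$
f(\mathfrak a^G)\ge c_Kf(\mathfrak a)+(1-c_K)f(\emptyset).
$$

We now induct on $t$, starting from $V^G_0=V^{\hat\pi}_0$. If $V^G_{t-1}\ge V^{\hat\pi}_{t-1}$, then $f\ge Q^{\hat\pi}_t(b,\cdot)$ by (1). Taking $\mathfrak a=\pi_t(b)$ yields

$$
V^G_t(b)\ge c_KQ^{\hat\pi}_t(b,\pi_t(b))+(1-c_K)Q^{\hat\pi}_t(b,\emptyset)=V^{\hat\pi}_t(b).
$$

For the last claim, let $\pi$ be optimal and toss the $t$ coins of $\hat\pi$ in advance. Then $V^{\hat\pi}_t(b)$ is an average of values of deterministic policies. All are non-negative, and $V^*_t(b)$ has weight at least $c_K^{\,t}$. ∎

**Proof of Theorem 3.** The state consists of a counter $\ell\in\{0,\dots,t\}$, a location $u=(u_0,\dots,u_K)\in\{1,\dots,K\}^{K+1}$, a bit $x$ and a parity bit $p$. Each step replaces $\ell$ by $\min(\ell+1,t)$, draws $u$ and $x$ independently and uniformly, and adds the new $x$ to $p$ modulo $2$. The reward is

$$
\rho(b)=\big|\,b(\ell=t,\,p=0)-b(\ell=t,\,p=1)\,\big|.
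$$

There are $2K$ sensors. For $1\le i\le K$, sensor $i$ *covers* $u$ if $u_i=1$, and sensor $K+i$ covers $u$ if $u_0=i$. A selected sensor reports $(u,x)$ if it covers $u$, and otherwise reports a miss.

If no selected sensor covers $u$, then $x$ is never observed. From then on $p$ is uniform and independent of $\ell$ and all observations, so all further rewards vanish. Otherwise the new belief $b^{u,x}$ depends only on $b$, $u$ and $x$. Hence, for every $\pi$, $k\ge1$ and $b$,

$$
Q^\pi_k(b,\mathfrak a)=\rho(b)+\sum_{u\text{ covered by }\mathfrak a}w(u),\qquad w(u)=\frac{\gamma}{2K^{K+1}}\sum_xV^\pi_{k-1}(b^{u,x})\ge0.
$$

This is a non-negative constant plus a weighted coverage function, so it is non-negative, monotone and submodular.

By induction on $k$, $V^G_k(b)$ depends only on the law of $(\ell,p)$ under $b$. Under $b^{u,x}$ that law does not depend on $u$, so $w$ is constant for $\pi=G$. Once sensors $1,\dots,i$ are chosen, with $0\le i<K$, every other sensor covers a $1/K$ fraction of the remaining locations. Greedy maximization therefore chooses $1,\dots,K$, which cover a $c_K$ fraction of all locations. In contrast, sensors $K+1,\dots,2K$ cover all of them.

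Let $b_0$ be concentrated on $\ell=p=0$. Rewards are zero before step $t$. At step $t$, the reward is $1$ if every location drawn was covered and $0$ otherwise. Thus $V^*_t(b_0)=\gamma^t$ and $V^G_t(b_0)=\gamma^tc_K^{\,t}$. ∎

### 6.2 Results from subsection 4.3

**Proof of Theorem 4.** We may assume $|S|\ge2$. Let $s'$ be the next state. The function

$$
q_{\mathfrak a}(b)=\rho(b)+\gamma\big(\log|S|-H(s'\mid z)\big)
$$

is continuous in $b$, and $V^\pi_1(b)=q_{\pi_1(b)}(b)$.

Fix an action $\mathfrak a$ and a belief $b$ in the relative interior of the simplex. Let $\pi$ select $\mathfrak a$ at $b$ and $\emptyset$ elsewhere. Since $V^\pi_1$ is convex, it is continuous at $b$, so $q_{\mathfrak a}(b)=q_\emptyset(b)$. By continuity, this equality extends to all beliefs.

The difference $q_{\mathfrak a}(b)-q_\emptyset(b)$ is $\gamma$ times the mutual information $I(s';z)$. Hence $z$ is independent of $s'$, and the updated belief is always the prior law of $s'$, whatever the action. ∎

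**Proof of Theorem 5.** Take $\gamma=1$ and logarithms to base $2$. A *record* consists of two keys $x,x'\in\mathbb Z_{64}$ and a payload $y\in\{0,1\}^{448}$. Its *address* is $x+x'$. The state is a list of three records. Each step drops the oldest and appends an independent uniform one. There are two kinds of sensor:

- Two *key sensors* report $x$ and $x'$ of the newest record.
- For $j\in\mathbb Z_{64}$, *payload sensor* $j$ reports the newest payload if the preceding record has address $j$. Otherwise it reports an independent uniform string.

Let $s_m$ be the state after step $m\in\{1,2\}$. Given $s_m$, each reading up to step $m$ is either determined or independent noise. Hypothesis 1 therefore holds.

Give each key sensor weight $6$, and give payload sensor $j$ weight $448\Pr_b(\text{the newest record has address }j)$. Let $w_b(\mathfrak a)$ be the total weight of $\mathfrak a$, and put $W(b)=\max_{|\mathfrak a|=2}w_b(\mathfrak a)$.

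The readings $z$ of the first step are jointly uniform. Given $s_m$, only the payload sensors with the wrong address remain random. Thus $I(s_m;z)=H(z)-H(z\mid s_m)=w_b(\mathfrak a)$ for $m=1,2$. Writing $b_m$ for the prior law of $s_m$, we obtain

$$
Q^G_1(b,\mathfrak a)=\rho(b)+\rho(b_1)+w_b(\mathfrak a),\qquad V^G_1(b)=\rho(b)+\rho(b_1)+W(b).
$$

If $\mathfrak a$ contains both key sensors, the next address is known and $W(b^{\mathfrak a,z})=448+6=454$. Otherwise it is uniform and $W(b^{\mathfrak a,z})=7+7=14$. The greedy second action depends only on key readings, which are part of $s_2$, so hypothesis 1 also holds under greedy continuation.

With $C(b)=\rho(b)+\rho(b_1)+\rho(b_2)$, it follows that

$$
Q^G_2(b,\mathfrak a)=C(b)+2w_b(\mathfrak a)+\begin{cases}454&\text{if $\mathfrak a$ contains both key sensors,}\\14&\text{otherwise.}\end{cases}
$$

Some payload sensor has weight at least $7>6$. Greedy maximization therefore takes a heaviest payload sensor and then a heaviest remaining sensor, so $V^G_2=C+2W+14$. Since $\rho$ is convex, $b_m$ is linear in $b$, and $W$ is a maximum of linear functions, all three greedy value functions are convex.

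At the uniform belief, $C=0$ and $W=14$, so $V^G_2(b_0)=42$. Selecting both key sensors gives $V^*_2(b_0)\ge24+454=478$. Finally, $42/478<0.09<(1-e^{-1})^4$. ∎
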